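# On the Radius of Convergence of SQP Secant Methods with a Large Penalty Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the region of local convergence of three successive quadratic programming (SQP) secant methods for equality-constrained optimization depends on the penalty constant $C$. Suppose that the initial point is within $\varepsilon$ of the solution and the initial matrix is within $\delta\ge\varepsilon$ of the Hessian of the Lagrangian. Under the standard assumptions and for large $C$, Tapia's augmented scale BFGS and DFP methods converge $q$-superlinearly if $\delta$ and $\delta(\sqrt C\,\varepsilon)^\gamma$ are sufficiently small, where $\gamma=(3+\sqrt{73})/8$. On a fixed quadratic problem in four variables, they break down from an open set of starting values once the second quantity is sufficiently large. For $\varepsilon=\delta$ the worst-case radius of convergence therefore has the exact order $C^{-(\sqrt{73}-5)/12}$. For the BFGS and DFP versions of the augmented Lagrangian method, structured or not, the exact order is $C^{-3/4}$ or $C^{-1/2}$, depending on how the initial matrix is chosen.

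## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$. Write $l(x,\lambda)=f(x)+\lambda^Tg(x)$ for the Lagrangian and $L=l+\frac C2|g|^2$ for the augmented Lagrangian. Single bars denote the Euclidean and spectral norms. Let $x_*$ be a local solution with multiplier $\lambda_*$, and put $A(x)=\nabla g(x)$ and $H=\nabla_x^2l(x_*,\lambda_*)$. The *standard assumptions* are the following.

- **A1.** The second derivatives of $f$ and $g$ are Lipschitz continuous near $x_*$.
- **A2.** $A(x_*)$ has rank $m$, and $H$ is positive definite on the null space of $A(x_*)^T$.

An SQP step from a point $x$ and a symmetric matrix $B$ produces $x_+=x+s$ and $\lambda_+$, where $s$ and $\lambda_+$ are the solution and multiplier of the subproblem

$$\text{minimize } \nabla f(x)^Ts+\tfrac12s^TBs\quad\text{subject to } A^Ts+g=0. \tag{1.2}$$

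Here $A,g$ are evaluated at $x$, and we write $A_+,g_+$ for their values at $x_+$. The augmented Lagrangian subproblem with matrix

$$W=B+CAA^T$$

gives the same step and multiplier [15, Proposition 3.1]. We may therefore describe a method through either $B$ or $W$.

The DFP and BFGS updates are

$$\Gamma(W,s,y)=W+\frac{zv^T+vz^T}{v^Ts}-\frac{(z^Ts)\,vv^T}{(v^Ts)^2},\qquad z=y-Ws, \tag{1.3}$$

with the respective scales $v=y$ and $v=y+(y^Ts/s^TWs)^{1/2}Ws$. Put

$$y_l=\nabla_xl(x_+,\lambda_+)-\nabla_xl(x,\lambda_+),\qquad y_S=y_l+CA_+A_+^Ts,\qquad y_L=y_l+C(A_+g_+-Ag).$$

We study Algorithms A2, A4 and A3 of Tapia [15], with unit steps and with $C$ constant during a run:

- the *augmented Lagrangian method*, $W_+=\Gamma(W,s,y_L)$;
- the *structured augmented Lagrangian method*, $W_+=\Gamma(W,s,y_S)$;
- the *augmented scale method*, $W_+=\Gamma(B+CA_+A_+^T,s,y_S)$.

A run *succeeds* if it is well defined and either reaches $x_*$ or converges to $x_*$ $q$-superlinearly. It *breaks down* if a subproblem has no solution or an update is undefined.

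For each sufficiently large $C$, all three methods succeed from some neighborhood of the solution and of the exact Hessian. For the first method this goes back to Han [9], Tapia [14] and Glad [8]; see also Fontecilla, Steihaug and Tapia [7]. For the other two it is the content of [15, Theorems 7.2 and 7.3]. Dennis, Martínez and Tapia [5] and Engels and Martínez [6] later developed a general theory of structured updates. Byrd, Tapia and Zhang [3] gave an adaptive choice of $C$ for the second method and showed that convergent runs are $r$-superlinear.

These results do not say how the neighborhood depends on $C$. Yet the poor behavior of the first method for large $C$, reported in [14] and by Nocedal and Overton [12], was the reason for introducing the other two. Tapia attributed this behavior to the term $C\sum_ig_i\nabla^2g_i$ in $\nabla_x^2L$, which $y_S$ omits [15, Section 3 and Appendix B]. He also argued that the augmented scale update is robust, because it has a limit as $C\to\infty$ [15, Section 8]. We know of no earlier sharp estimate of the radius of convergence of any of these methods in terms of $C$.

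We obtain the following orders for the largest admissible $\varepsilon=|x_0-x_*|$ as $C\to\infty$, for both BFGS and DFP. Each is a lower bound for every problem satisfying A1 and A2. Each is also an upper bound, up to a constant factor, for one problem that does not depend on $C$.

| Method | Initial matrix | Order of the radius |
|---|---|---|
| augmented Lagrangian, structured or not | within a small constant of $\nabla_x^2L(x_*,\lambda_*)$ | $C^{-3/4}$ |
| augmented Lagrangian, structured or not | within a small constant of $H+CA(x_0)A(x_0)^T$ | $C^{-1/2}$ |
| augmented scale | within a small $\delta\ge\varepsilon$ of $H$ | $C^{-1/2}\delta^{-1/\gamma}$, provided this is at most $\delta$ |
| augmented scale | within $\varepsilon$ of $H$ | $C^{-(\sqrt{73}-5)/12}=C^{-0.2953\ldots}$ |

Here and below,

$$\gamma=\frac{3+\sqrt{73}}8=1.4430\ldots,\qquad 4\gamma^2=3\gamma+4. \tag{1.4}$$

The last two rows are our main result. They arise from a cycle of four steps, which acts on the matrix error $\delta$ and the scaled step length $T$ by $(\delta,T)\mapsto(\delta^3T^4,\delta^4T^6)$. The vector $(1,\gamma)$ is an eigenvector of the matrix of exponents.

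Section 2 contains estimates whose constants do not depend on $C$. Its last lemma is the bounded deterioration argument of Broyden, Dennis and Moré [1], carried out in the norm of the Hessian. Such norms are also used in the quantitative unconstrained theory of Rodomanov and Nesterov [13] and Jin and Mokhtari [10]. In Section 3 we prove convergence on the stated regions. For the augmented scale method this requires following an initial phase in which both the error in $x$ and the error in $B$ can grow by large factors.

In Section 4 we construct runs that attain these bounds in every cycle. Irregular SQP steps caused by curved constraints occur in the examples of Byrd [2] and Yuan [16], and steps that repeat up to a symmetry occur in the unconstrained examples of Dai [4] and Mascarenhas [11]. Section 5 gives the examples for the other two methods, and Section 6 contains concluding remarks. The arithmetic needed in Section 4 is in Appendix A.

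## 2. Estimates Independent of the Penalty Constant

In Sections 2 and 3 we assume A1 and A2 and take $C$ large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the problem. A quantity is *small* if it is below a suitable positive number that depends only on the problem.

Put $h=C^{-1/2}$. Replace $f(x)$ and $g(x)$ by $Cf(x_*+hx)$ and $Cg(x_*+hx)$. The solution becomes $0$, distances are multiplied by $\sqrt C$, and the penalty constant becomes $1$. The matrices and multipliers generated by the methods do not change. We use the rescaled problem in all proofs of Sections 2 and 3, and only at points where $h|x|$ is small.

At such points the second derivatives are bounded and have Lipschitz constant $O(h)$, and $hA(x)$ is close to a fixed matrix of full rank. By A2, the matrix $M(x)=H+A(x)A(x)^T$ is positive definite, and

$$\|s\|_x:=(s^TM(x)s)^{1/2}\asymp|s|+|A(x)^Ts|. \tag{2.1}$$

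Let $\|\cdot\|_x^*$ be the dual norm. For symmetric $E$ let $\|E\|_x=|M(x)^{-1/2}EM(x)^{-1/2}|$. We omit the subscript when $x=0$.

Since $|A(x)-A(x')|\lesssim|x-x'|$, we have $|\|s\|_x^2-\|s\|_{x'}^2|\lesssim|x-x'||s|(\|s\|_x+\|s\|_{x'})$. Hence

$$\big|\|s\|_x-\|s\|_{x'}\big|\lesssim|x-x'|\,|s|, \tag{2.2}$$

and consequently

$$\|Es\|_x^*\lesssim(1+|x-x'|)\|E\|_{x'}\|s\|_{x'},\qquad \|E\|_x\lesssim(1+|x-x'|)^2\|E\|_{x'}. \tag{2.3}$$

For $|x|\le1$ we also have $\|M(x)-M(0)\|\lesssim|x|$. We write

$$E=B-H=W-M(x),\qquad \ell=\lambda_+-\lambda_*,\qquad z=\nabla_xl(x_+,\lambda_+)=y_l-Bs,\qquad \rho(x)=|x|+|g(x)|.$$

**LEMMA 2.1.** *If $h|x|$ and $\|E\|_x$ are small, then (1.2) has a unique solution, and*

$$|x_+|+|\ell|\lesssim\|Es\|_x^*+h|x||s|,\qquad \|s\|_x\lesssim\rho(x). \tag{2.4}$$

*If $h|x_+|$ is also small, then*

$$|g_+|\lesssim|s|^2,\qquad \|z\|_{x_+}^*\lesssim|x_+|+|\ell|. \tag{2.5}$$

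*Proof.* On the null space of $A^T$ the matrix $B$ agrees with $M(x)+E$, so it is positive definite there. Put $p=-M(x)^{-1}Es$. Then $|p|+|A^Tp|\lesssim\|Es\|_x^*$. The optimality conditions of (1.2) and Taylor's theorem give

$$Hx_++(hA)\,\frac{\ell-A^Tp}{h}=Hp+O(h|x|^2),\qquad (hA)^Tx_+=O(h|x|^2).$$

By A2 the matrix of this system has a uniformly bounded inverse. Hence $|x_+|+|\ell|\lesssim\|Es\|_x^*+h|x|^2$. Use $|x|\le|s|+|x_+|$ and absorb the term $h|x||x_+|$ to obtain the first inequality in (2.4).

The second follows from $\|s\|_x\lesssim|x|+|x_+|+|g|$ by absorbing the resulting small multiple of $\|s\|_x$. Finally, (2.5) follows from $g+A^Ts=0$, from $z=\nabla_xl(x_+,\lambda_*)+A_+\ell$, and from (2.1). $\square$

In particular, $s=0$ occurs only at the solution. In that case the run has succeeded, and we do not mention this possibility again.

In the augmented scale method the correction $\Delta=B_+-B$ is a function of $M(x_+)$, $E$, $s$ and $z$. Indeed, the arguments of $\Gamma$ are $M(x_+)+E$, $s$ and $y_S=(M(x_+)+E)s+z$. Define

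$$D(s,z)=\frac{zs^T+sz^T}{|s|^2}-\frac{(z^Ts)ss^T}{|s|^4}.$$

**LEMMA 2.2.** *Use coordinates in which $M(x_+)=I$. If $|Es|+|z|\le\alpha|s|$ with $\alpha\le1/4$, then the augmented scale update is defined, and*

$$\Delta=D(s,z)+O(\alpha|z|/|s|)$$

*with an absolute constant. In particular, $|\Delta|\lesssim|z|/|s|$.*

*Proof.* Both $s^T(I+E)s$ and $s^Ty_S$ are at least $\frac34|s|^2$. For either update, the scale is a positive multiple of $s+Es+\theta z$ for some $0<\theta\le1$. This vector is within $\alpha|s|$ of $s$, and (1.3) is unchanged when the scale is multiplied by a positive number. $\square$

The next two lemmas apply to all three methods.

**LEMMA 2.3.** *Suppose that $|x|,|x_+|,|\ell|\le r$ and that $r$ and $\|W-M(0)\|$ are small. Then the update is defined, and in coordinates in which $M(0)=I$,*

$$W_+=\Gamma(W,s,s)+O(r).$$

*Proof.* In the coordinates of the rescaled problem, $y_l=Hs+O(r|s|)$. Thus $\|y_S-M(0)s\|^*\lesssim r\|s\|$. Moreover,

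$$y_L-y_S=A_+(g_+-g-A_+^Ts)+(A_+-A)g.$$

Since $g=-A^Ts$, the dual norm of this vector is $O(|s|^2+|s||g|)=O(r\|s\|)$. Also $\|A_+A_+^T-AA^T\|\lesssim r$.

Now take coordinates with $M(0)=I$. The function $\Gamma$ is homogeneous of degree zero in $(s,y)$. For $|s|=1$ it is Lipschitz continuous in $(W,y)$ near $(I,s)$. The result follows. $\square$

**LEMMA 2.4.** *If $\rho(x_0)$ and $\|W_0-M(0)\|$ are small, then the run succeeds.*

*Proof.* As long as $\rho=\rho(x)$ and $d=\|W-M(0)\|$ are small, Lemma 2.1 gives

$$\rho(x_+)+|\ell|\lesssim(d+\rho)\rho.$$

Take coordinates with $M(0)=I$. Let $X=W-I$ for DFP and $X=W^{-1}-I$ for BFGS, and let $\Pi=I-ss^T/|s|^2$. The product forms of the two updates and Lemma 2.3 give

$$X_+=\Pi X\Pi+O(\rho).$$

By induction, $\rho$ is at least halved at each step and $X$ remains small. In the Frobenius norm,

$$|X_+|_F^2\le|X|_F^2-|Xs|^2/|s|^2+O(\rho).$$

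Summation shows that $|Xs|/|s|\to0$, and hence that $\|Es\|^*=o(\|s\|)$. Since $C$ is fixed during the run, (2.4) gives $|x_+|=o(|s|)$ in the original coordinates. This is $q$-superlinear convergence. $\square$

## 3. Local $q$-Superlinear Convergence

Lemma 2.4 requires the rescaled distance to the solution to be small. For the augmented scale method we need to admit distances that tend to infinity with $C$. The following lemma bounds the effect of one excursion of length $\tau$.

**LEMMA 3.1.** *Let $\tau\ge1$ and $h\tau\le\delta$, and let $\delta^2\tau^5$ be small. Suppose that an iterate of the augmented scale method satisfies*

$$|x|\le1,\qquad \|E\|\le\delta,\qquad |g(x)|\le\tau/\delta.$$

*Then after three or four well-defined iterations,*

$$|x|\lesssim\delta^2\tau^5,\qquad \|E\|\lesssim\delta\tau^2,\qquad |g(x)|\lesssim\delta^2\tau^6. \tag{3.1}$$

*Proof.* Call the given iterate $x_1$. Let $\Delta_0=E_1$, and let $\Delta_k=E_{k+1}-E_k$ for $k\ge1$. Put

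$$\beta_k=\|\Delta_k\|_{x_{k+1}},\qquad R_k=|x_{k+1}|+|\lambda_{k+1}-\lambda_*|,\qquad b=1+\delta\tau^3.$$

Then $\beta_0\lesssim\delta$, the number $\delta\tau^2$ is small, and $b^2\lesssim\tau$.

Each iterate below will be shown to satisfy $|x_k|\lesssim\tau$, so that $h|x_k|\lesssim\delta$. We measure each correction in the norm of the point at which it was made. By (2.3) and (2.4),

$$R_k\lesssim\delta|s_k|+\sum_{j=1}^k\beta_{j-1}(1+|x_k-x_j|)\|s_k\|_{x_j},\qquad 
\|E_k\|_x\lesssim\sum_{j=1}^k\beta_{j-1}(1+|x-x_j|)^2. \tag{3.2}$$

We shall repeatedly use the following observation.

**(P)** *If $R_k\le a\|s_k\|$, and if $a(1+|s_k|)$ and $\|E_k\|_{x_{k+1}}$ are small, then the update is defined and $\beta_k\lesssim a$.*

Indeed, (2.2) gives $\|s_k\|\le\|s_k\|_{x_{k+1}}+O(a|s_k|)\|s_k\|$. Thus $\|s_k\|\le2\|s_k\|_{x_{k+1}}$, and (P) follows from (2.5) and Lemma 2.2.

*First step.* We have $R_1\lesssim\delta\|s_1\|\lesssim\tau$. Therefore $|x_2|,|s_1|\lesssim\tau$ and $\|E_1\|_{x_2}\lesssim\delta\tau^2$. By (P), $\beta_1\lesssim\delta$. It follows that $\|E_2\|_x\lesssim\delta\tau^2$ whenever $|x|\lesssim\tau$.

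*Second step.* By (2.5), $\rho(x_2)\lesssim\tau^2$. By (3.2), $R_2\lesssim\delta\tau\|s_2\|$. Hence

$$\|s_2\|\lesssim\tau^2+\tau|s_2|\lesssim\tau^2+\tau|x_3|\lesssim\tau^2+\delta\tau^2\|s_2\|.$$

Thus $\|s_2\|\lesssim\tau^2$, $|x_3|\lesssim\delta\tau^3$ and $|s_2|\lesssim\tau$. By (P), $\beta_2\lesssim\delta\tau$. Since $b^2\lesssim\tau$, (3.2) gives $\|E_3\|_x\lesssim\delta\tau^2$ whenever $|x|\lesssim b$.

*Third step.* We have $\rho(x_3)\lesssim\tau^2$. By (3.2) and (2.2),

$$R_3\lesssim\delta\tau\|s_3\|+\delta\tau^2|s_3|,\qquad \|s_3\|\lesssim\tau^2+b|s_3|.$$

Consequently $|x_4|\lesssim\delta\tau^3+\delta\tau^2|s_3|$. It follows that $|x_4|,|s_3|\lesssim\delta\tau^3$ and $|g(x_4)|\lesssim\delta^2\tau^6$.

If $\|s_3\|\le\tau|s_3|$, then $R_3\lesssim\delta\tau^2|s_3|\lesssim\delta^2\tau^5$. In this case (P) gives $\beta_3\lesssim\delta\tau^2$, and (3.1) holds at $x_4$.

Otherwise $R_3\lesssim\delta\tau\|s_3\|$, and (P) gives $\beta_3\lesssim\delta\tau$. Then $\|E_4\|_x\lesssim\delta\tau^2$ whenever $|x|\lesssim b$, and we take one more step.

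*Fourth step.* Now $\rho(x_4)\lesssim b\,\delta\tau^3$, and

$$R_4\lesssim\delta\tau b\|s_4\|+\delta\tau^2|s_4|,\qquad \|s_4\|\lesssim b(\delta\tau^3+|s_4|).$$

Hence $R_4\lesssim\delta\tau^2(\delta\tau^3+|s_4|)$. This gives $|s_4|\lesssim\delta\tau^3$ and $|x_5|\lesssim\delta^2\tau^5$. Also $R_4\lesssim\delta\tau^2\|s_4\|$, so (P) gives $\beta_4\lesssim\delta\tau^2$. Thus (3.1) holds at $x_5$. $\square$

The two theorems below are stated in the original variables.

**THEOREM 3.2.** *Assume A1 and A2. There are positive constants $c$ and $C_0$ with the following property. If*

$$C\ge C_0,\qquad 0<\varepsilon\le\delta\le c,\qquad \delta(\sqrt C\,\varepsilon)^\gamma\le c,$$

*then the augmented scale BFGS and DFP methods succeed from every $x_0$ and symmetric $B_0$ with $|x_0-x_*|\le\varepsilon$ and $|B_0-H|\le\delta$.*

*Proof.* Rescale, and let $T=\max(1,\sqrt C\varepsilon)$. Then

$$|x_0|\le T,\qquad h|x_0|\le\delta,\qquad \delta T^\gamma\le c,\qquad hT^2\le\max(h,c).$$

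Since $|E_0|\le\delta$, Lemma 2.1 gives $|x_1|+|\ell|\lesssim\delta|s_0|$. Hence $|s_0|\le2T$. By Lemmas 2.1 and 2.2,

$$|x_1|\lesssim c,\qquad \|E_1\|\lesssim\delta,\qquad |g(x_1)|\lesssim T^2.$$

Fix a small $c_1>0$. For $t\ge1$, let $S(t)$ be the condition

$$|x|\le1,\qquad \|E\|\le c_1t^{-\gamma},\qquad |g(x)|\le t^2,\qquad ht^2\le c_1.$$

If $c$ and $1/C_0$ are sufficiently small in terms of $c_1$, then the first iterate satisfies $S(t)$ with $t$ a constant multiple of $T$.

Suppose that $S(t)$ holds. Put $\delta_t=c_1t^{-\gamma}$ and $\tau=\max(1,\delta_tt^2)$. Then $h\tau\le\delta_t$. Since $7\gamma>10$, we also have

$$\delta_t^2\tau^5=\max(\delta_t^2,\delta_t^7t^{10})\le c_1^2.$$

Lemma 3.1 therefore applies with $\delta_t$ in place of $\delta$.

Let $\mu=6-4\gamma\in(0,1)$. By (1.4), $4-3\gamma=-\gamma\mu$. If $\tau>1$, then (3.1) gives

$$|x|\lesssim c_1^2,\qquad \|E\|\lesssim c_1^3t^{-\gamma\mu},\qquad |g(x)|\lesssim c_1^8t^{2\mu}.$$

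For small $c_1$ this implies $S(t^\mu)$. The numbers $t,t^\mu,t^{\mu^2},\dots$ tend to $1$, so after finitely many applications we have $\tau=1$. Then (3.1) gives $\rho(x)+\|E\|\lesssim c_1$, and Lemma 2.4 completes the proof. $\square$

**THEOREM 3.3.** *Assume A1 and A2. There are positive constants $c$ and $C_0$ such that, for $C\ge C_0$, the augmented Lagrangian and structured augmented Lagrangian BFGS and DFP methods succeed from every $x_0$ and symmetric $W_0$ satisfying one of the following conditions:*

(i) $|x_0-x_*|\le cC^{-3/4}$ *and* $|W_0-\nabla_x^2L(x_*,\lambda_*)|\le c$;

(ii) $|x_0-x_*|\le cC^{-1/2}$ *and* $|W_0-H-CA(x_0)A(x_0)^T|\le c$.

*Proof.* After rescaling, both cases give $|x_0|\le c$, $\|E_0\|_{x_0}\lesssim c$ and $\|W_0-M(0)\|\lesssim c$.

In case (ii), $\|E_0s_0\|_{x_0}^*\lesssim c|s_0|$. In case (i), $|x_0|\le ch^{1/2}$ and $|g(x_0)|\lesssim ch^{-1/2}$. Hence

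$$\|E_0s_0\|_{x_0}^*\lesssim c|s_0|+|x_0|\,\|s_0\|_{x_0}\lesssim c|s_0|+|x_0||g(x_0)|\lesssim c|s_0|+c^2.$$

In either case Lemma 2.1 gives $|s_0|\lesssim c$ and $\rho(x_1)+|\ell|\lesssim c^2$. Lemma 2.3 gives $\|W_1-M(0)\|\lesssim c$. Now apply Lemma 2.4. $\square$

## 4. Breakdown of the Augmented Scale Methods

We now show that the losses allowed by Lemma 3.1 can occur in arbitrarily many consecutive cycles. Let $x=(u,w)\in R^2\times R^2$, and consider

$$\text{minimize }\tfrac12|u|^2\quad\text{subject to }w-q(u)=0. \tag{4.1}$$

Here $q:R^2\to R^2$ is a homogeneous quadratic map that vanishes only at $0$. The standard assumptions hold, with $x_*=0$, $\lambda_*=0$ and $H=\operatorname{diag}(I,0)$.

The methods are invariant under linear changes of variables. In the variables $(\sqrt C\,u,Cw)$, with objective and constraints multiplied by $C$, we obtain (4.1) again, now with penalty constant $1$. Matrices of the form $\operatorname{diag}(e,0)$ are unaffected by this transformation. We therefore take $C=1$ until the end of the proof of Theorem 4.3.

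### Coordinates

The *coordinates at $u$* of a vector $s=(\sigma,s_w)$ are $(\sigma,\ s_w-q'(u)\sigma)$. We call the second part the *normal coordinate*, and we use the dual coordinates for gradients. In these coordinates $M(u,w)=I$.

Write $[e,b,d]_u$ for the symmetric matrix whose blocks in the coordinates at $u$ are $\begin{pmatrix}e&b\\b^T&d\end{pmatrix}$. A change of base point gives

$$[e,b,d]_u=[e+bG+G^Tb^T+G^TdG,\ \ b+G^Td,\ \ d]_{\bar u},\qquad G=q'(\bar u-u). \tag{4.2}$$

Let $E=[e,b,d]_u$ and $r=-g(x)$. The subproblem has a unique solution if the *reduced matrix* $I+e$ is positive definite. It is unbounded below if $I+e$ has a negative eigenvalue. In the first case, with $\sigma=u_+-u$, we have

$$u_+=-e\sigma-br,\qquad \lambda_+=-b^T\sigma-dr,\qquad r_+=q(\sigma). \tag{4.3}$$

In the coordinates at $u_+$,

$$s=(\sigma,\ r-2q(\sigma)),\qquad z=(u_+,\lambda_+). \tag{4.4}$$

We use Lemma 2.2 in these coordinates, together with the identity

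$$Z+D(s,-Zs)=\Pi_sZ\Pi_s,\qquad \Pi_s=I-ss^T/|s|^2, \tag{4.5}$$

which holds for every symmetric $Z$. All estimates below hold for both BFGS and DFP.

### The limiting cycle

A *parameter* is a triple $\pi=(e,p,\omega)$, where $e$ is a symmetric $2\times2$ matrix, $p,\omega\in R^2$, and $p\ne0$. Put $\bar s=(p,\omega)$ and

$$Z(\pi)=\Pi_{\bar s}\operatorname{diag}(e,0)\,\Pi_{\bar s}.$$

The off-diagonal and lower right blocks of $Z(\pi)$ are

$$b=\Big(\kappa p-\frac{ep}{|\bar s|^2}\Big)\omega^T,\qquad d=\kappa\,\omega\omega^T,\qquad\text{where }\kappa=\frac{p^Tep}{|\bar s|^4}.$$

Define

$$N=q(p),\qquad P=I-\frac{NN^T}{|N|^2},\qquad U=-bN,\qquad Q=q(U),\qquad J=q'(U),$$

$$X=J^TdQ,\qquad Y=J^TPdPQ,$$

and finally

$$e'=J^T(PdP-d)J,\qquad p'=-Y,\qquad F(\pi)=q(Y-X)-2q(Y). \tag{4.6}$$

We say that an iterate has *type $(\delta,T,\pi)$ with error $\eta$* if

$$|u|\le\eta,\qquad |r-T^2q(p)|\le\eta T^2,\qquad |E-\delta Z(\pi)|\le\eta\delta.$$

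**LEMMA 4.1.** *Let $\pi$ range over a compact set on which $Y\ne0$, and let $\omega'$ range over a bounded set. Put*

$$\tau=\delta T^2,\qquad \delta'=\delta\tau^2=\delta^3T^4,\qquad T'=\delta\tau^3=\delta^4T^6,\qquad \eta=\delta'T'.$$

*Suppose that $\delta\le1\le T'$, that $\eta$ is sufficiently small, and that an iterate has type $(\delta,T,\pi)$ with error $\eta$. Then the next four reduced matrices are positive definite and the next three updates are defined. The normal coordinate of the fourth step at its end point is*

$$T'^2\big(F(\pi)+O(\eta)\big). \tag{4.7}$$

*Suppose that the fourth correction is computed from $E$, $s$ and $z$ with this coordinate replaced by $T'\omega'$. Then it is defined, and the resulting iterate has type $(\delta',T',(e',p',\omega'))$ with error $O(\eta)$. The constants depend only on $q$ and the two sets.*

*Proof.* The vectors $N$, $Q$ and $Y$ are bounded away from zero. We have $\tau\ge1$ and $T'^2=\eta\tau$. Each of

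$$\delta,\qquad \delta\tau,\qquad \delta'=T'/\tau,\qquad 1/\tau$$

is at most $\eta$. Call the given iterate $x_1$, and put $d_1=PdP-d$.

At every base point used below, the current $E$ will have norm $O(\delta')$, and we shall also have $|z|/|s|=O(\delta')$. The reduced matrices are therefore positive definite, and Lemma 2.2 applies with $\alpha=O(\eta)$.

*First step.* At $u_1$ we have $E_1=\delta(Z(\pi)+O(\eta))$. By (4.3),

$$u_2=\tau(U+O(\eta)),\qquad \sigma_1=\tau(U+O(\eta)),\qquad \lambda_2=-\tau(dN+O(\eta)).$$

Since $\tau^2/T^2=\delta\tau$, the coordinates at $u_2$ satisfy

$$s_1=T^2\big((0,N)+O(\eta)\big),\qquad z_1=-\delta T^2\big(Z(\pi)(0,N)+O(\eta)\big).$$

Lemma 2.2 and (4.5) give

$$\Delta_1=\delta\,[O(1),\ O(1),\ d_1+O(\eta)]_{u_2}. \tag{4.8}$$

By (4.2), both $E_1$ and $E_2=E_1+\Delta_1$ have the form

$$[\delta\tau^2(J^TdJ+O(\eta)),\ \ \delta\tau(J^Td+O(\eta)),\ \ O(\delta)]_{u_2}. \tag{4.9}$$

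*Second step.* We have $r_2=\tau^2(Q+O(\eta))$. Equations (4.3) and (4.9) first give $u_3=O(T')$, and hence $\sigma_2=-\tau(U+O(\eta))$. Since $JU=2Q$, they then give

$$u_3=T'\big(2J^TdQ-J^TdQ+O(\eta)\big)=T'(X+O(\eta)),\qquad \lambda_3=O(\delta\tau^2)=O(\eta T').$$

At any base point $u=O(T')$, (4.2) and (4.8) give

$$E_2=[\delta\tau^2(e'+O(\eta)),\ \ \delta\tau(-J^Td_1+O(\eta)),\ \ O(\delta)]_u. \tag{4.10}$$

The leading terms here come from $\Delta_1$. The contribution of $E_1$ is $[O(\delta T'^2),O(\delta T'),O(\delta)]_u$.

At $u_3$ we have $s_2=\tau^2((0,-Q)+O(\eta))$. Therefore

$$\Delta_2=\delta\tau\,[O(\eta),\ \ -XQ^T/|Q|^2+O(\eta),\ \ O(\eta)]_{u_3}. \tag{4.11}$$

*Third step.* Again $r_3=\tau^2(Q+O(\eta))$. By (4.3), (4.10) and (4.11),

$$u_4=T'\big(J^Td_1Q+X+O(\eta)\big)=T'(Y+O(\eta)),\qquad \lambda_4=O(T').$$

The normal coordinate of $s_3$ at $u_4$ is $\tau^2(Q+O(\eta))$. Hence $\Delta_3=O(\delta\tau)$ in the coordinates at $u_4$.

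At any base point $u=O(T')$, both $\Delta_2$ and $\Delta_3$ are $[O(\delta\tau T'^2),O(\delta\tau T'),O(\delta\tau)]_u$. Since $\delta\tau T'^2=\eta\delta'$, we obtain

$$E_4=\delta'\,[e'+O(\eta),\ \ O(\eta/T'),\ \ O(\eta/T'^2)]_u. \tag{4.12}$$

*Fourth step.* We have $r_4=T'^2(q(Y-X)+O(\eta))$. By (4.3) and (4.12),

$$\sigma_4=T'(p'+O(\eta)),\qquad u_5=-\delta'T'(e'p'+O(\eta)),\qquad \lambda_5=O(\eta\delta').$$

Now (4.4) gives (4.7). After the replacement, the coordinates at $u_5$ are

$$s_4=T'\big((p',\omega')+O(\eta)\big),\qquad z_4=-\delta'T'\big((e'p',0)+O(\eta)\big).$$

By Lemma 2.2, (4.5) and (4.12), $E_5=\delta'(Z(e',p',\omega')+O(\eta))$ at $u_5$. Since $u_5=O(\eta)$, the same holds at $0$. Finally, $r_5=q(\sigma_4)=T'^2(q(p')+O(\eta))$. $\square$

In an actual run there is no replacement. To repeat the cycle we therefore need the quantity (4.7) to be of order $T'$ rather than $T'^2$. This requires $F$ to vanish to leading order in every cycle. The following lemma, proved in Appendix A, makes that possible.

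**LEMMA 4.2.** *There are a map $q$ and a sequence of parameters $\pi_j=(e_j,p_j,\omega_j)$, $j\ge0$, taking finitely many values, such that for every $j$:*

(a) *$(e_{j+1},p_{j+1})$ is the pair $(e',p')$ associated with $\pi_j$;*

(b) *$F(\pi_j)=0$, and $F_j':=\partial F/\partial\omega\,(\pi_j)$ is nonsingular;*

(c) *at $\pi_j$ we have $\kappa\ne0$, $Y\ne0$ and $J^T\omega\ne0$.*

*These properties are preserved if every $e_j$ is replaced by $-e_j$.*

**THEOREM 4.3.** *For problem (4.1), with the map $q$ of Lemma 4.2, there is a constant $K$ with the following property. Let*

$$C>0,\qquad 0<\varepsilon,\delta\le1,\qquad \delta(\sqrt C\,\varepsilon)^\gamma\ge K.$$

*Then, for each of the augmented scale BFGS and DFP methods, there is a nonempty open set of starting values with $|x_0-x_*|<\varepsilon$ and $|B_0-H|<\delta$ from which the method reaches a subproblem that is unbounded below.*

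*Proof.* We divide the proof into four parts.

*Choice of scales.* Let $\nu\ge0$ be an integer and let $\theta>0$ be small. The constants below are independent of $\nu$ and $\theta$. Define

$$\delta_\nu=\theta^5,\quad T_\nu=\theta^{-4},\qquad \delta_{j-1}=\delta_j^3T_j^{-2},\quad T_{j-1}=\delta_j^{-2}T_j^{3/2}\qquad(1\le j\le\nu).$$

Then $(\delta_{j+1},T_{j+1})=(\delta_j^3T_j^4,\delta_j^4T_j^6)$, as in Lemma 4.1. Put $\zeta_j=\delta_jT_j$. We have

$$\delta_{j-1}T_{j-1}^{3/2}=T_j^{1/4},\qquad \zeta_{j-1}=\zeta_jT_j^{-3/2}.$$

Backward induction gives

$$T_j\ge1,\qquad T_j^{-1/2}\le\zeta_j\le\theta,\qquad \zeta_{j-1}\le\zeta_j^4. \tag{4.13}$$

Choose the sign in Lemma 4.2 so that $\kappa<0$ at $\pi_\nu$.

*Modified runs.* Consider vectors $\tilde\omega_0,\dots,\tilde\omega_\nu$ with

$$|\tilde\omega_j-\omega_j|\le\zeta_{j+1}^{1/2}\quad(j<\nu),\qquad \tilde\omega_\nu=\omega_\nu. \tag{4.14}$$

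Put $\tilde\pi_j=(e_j,p_j,\tilde\omega_j)$. Start from

$$E_0=\delta_0\operatorname{diag}(e_0,0),\qquad u_0=-T_0(I+\delta_0e_0)p_0,\qquad r_0=T_0\tilde\omega_0+2T_0^2q(p_0). \tag{4.15}$$

By (4.3) and (4.4), $u_1=-\zeta_0e_0p_0$. At $u_1$ we have $s_0=T_0(p_0,\tilde\omega_0)$ and $z_0=-E_0s_0$. By Lemma 2.2 and (4.5), the first iterate has type $(\delta_0,T_0,\tilde\pi_0)$ with error $O(\zeta_0)$.

Continue the run with one modification: for $1\le j\le\nu$, replace the normal coordinate of $s_{4j}$ by $T_j\tilde\omega_j$ when computing the correction. We claim that

$$\text{iterate }4j+1\text{ has type }(\delta_j,T_j,\tilde\pi_j)\text{ with error }O(\zeta_j^{1/2}). \tag{4.16}$$

Suppose that this holds for some $j<\nu$. By (4.13), the error is $O(\zeta_{j+1}^2)$, and so it is at most $\zeta_{j+1}$. Lemma 4.1 applies with $\eta=\zeta_{j+1}$. By (4.14) and Lemma 4.2(a), its pair $(e',p')$ is within $O(\zeta_{j+1}^{1/2})$ of $(e_{j+1},p_{j+1})$. This proves (4.16) for $j+1$. The new constant does not depend on the old one, so the constants do not accumulate.

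*Removal of the modifications.* Let $\hat\omega_{j+1}$ be the normal coordinate of $s_{4j+4}$ before its replacement. By (4.7), (4.13) and Lemma 4.2(b),

$$G_j:=\frac{\hat\omega_{j+1}-T_{j+1}\tilde\omega_{j+1}}{T_{j+1}^2}=F(\tilde\pi_j)+O(\zeta_{j+1})=F_j'(\tilde\omega_j-\omega_j)+O(\zeta_{j+1}).$$

Each $G_j$ is a continuous function of $(\tilde\omega_0,\dots,\tilde\omega_{\nu-1})$. The map with components

$$\tilde\omega_j\longmapsto\tilde\omega_j-(F_j')^{-1}G_j=\omega_j+O(\zeta_{j+1})\qquad(0\le j<\nu)$$

takes the product of balls (4.14) into itself. By Brouwer's theorem it has a fixed point. At this point every $G_j$ vanishes, so the modified run is an actual run of the method.

*Breakdown.* Iterate $4\nu+1$ has type $(\theta^5,\theta^{-4},\pi_\nu)$ with error $O(\theta^{1/2})$. For these scales,

$$\tau=\theta^{-3},\qquad \delta_\nu\tau=\theta^2,\qquad \delta_\nu\tau^2=\theta^{-1}.$$

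As in the first step of Lemma 4.1, $u_+=\tau(U+o(1))$ as $\theta\to0$. At $u_+$,

$$E=[\theta^{-1}(J^TdJ+o(1)),\ O(\theta^2),\ O(\theta^5)],\qquad s=\big(O(\tau),\ T_\nu^2(N+o(1))\big),\qquad z=O(\tau).$$

Since $\tau/T_\nu^2=\theta^5$, we get $|Es|=O(\theta^2)|s|$ and $|z|=O(\theta^5)|s|$. By Lemma 2.2 the update is defined and the correction is $O(\theta^5)$. The next reduced matrix is therefore

$$I+\theta^{-1}\big(\kappa\,J^T\omega\,\omega^TJ+o(1)\big). \tag{4.17}$$

It has a negative eigenvalue. Fix $\theta_0$ so small that all the preceding conclusions hold for $\theta\le\theta_0$.

It remains to estimate the starting values. Since $\delta_j^5\le\delta_{j-1}\le\delta_j^3$, we have $\delta_0=\theta^{a_\nu}$, where $a_0=5$ and $3\le a_{\nu+1}/a_\nu\le5$. Thus every $\delta_0\in(0,\theta_0^5]$ is obtained from some $\nu$ and some $\theta\in[\theta_0^5,\theta_0]$.

By (1.4),

$$\delta_{j+1}T_{j+1}^\gamma=(\delta_jT_j^\gamma)^{3+4\gamma}.$$

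Also $1\le\delta_\nu T_\nu^\gamma=\theta^{5-4\gamma}\le\theta^{-1}$. Hence $\delta_0T_0^\gamma\le\theta_0^{-5}$.

Take $\delta_0$ to be a sufficiently small fixed multiple of $\delta$. Then $|E_0|<\delta$ and $T_0\lesssim K^{-1/\gamma}\sqrt C\,\varepsilon$. In the original variables, (4.15) gives

$$|x_0|\lesssim T_0/\sqrt C+T_0^2/C\lesssim K^{-1/\gamma}\varepsilon+K^{-2/\gamma}\varepsilon^2.$$

Thus $|x_0|<\varepsilon$ if $K$ is large. The run has finitely many steps, and all conditions on its reduced matrices and update denominators are strict. The same breakdown therefore occurs for all nearby starting values. $\square$

*Remark.* Accepting stationary points of nonconvex subproblems does not make the iteration well defined on the whole neighborhood, because the last reduced matrix can be made exactly singular.

To see this, take $\tilde\omega_\nu=t\omega_\nu$ with $0\le t\le1$, and let $\Lambda$ be the smallest eigenvalue of the last reduced matrix. For $t=1$ we have $\Lambda<0$. For $t=0$ the last two blocks of $E$ at iterate $4\nu+1$ are $O(\theta^{1/2}\delta_\nu)$, and $u_+=O(\theta^{1/2}\tau)$. Then (4.2) gives $\Lambda=1+O(\theta^{1/2})>0$. Adjoin to the map in the proof a component that sends $t$ to the point of $[0,1]$ nearest to $t+\Lambda$. At a fixed point, $\Lambda=0$.

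Since $\gamma/(2+2\gamma)=(\sqrt{73}-5)/12$, Theorems 3.2 and 4.3 with $\varepsilon=\delta$ give the following.

**COROLLARY 4.4.** *Let $\varepsilon(C)$ be the supremum of the numbers $\varepsilon\le1$ such that the augmented scale BFGS (or DFP) method succeeds whenever $|x_0-x_*|\le\varepsilon$ and $|B_0-H|\le\varepsilon$. Under A1 and A2,*

$$\varepsilon(C)\gtrsim C^{-(\sqrt{73}-5)/12}$$

*for all large $C$. For the problem of Theorem 4.3, $\varepsilon(C)\asymp C^{-(\sqrt{73}-5)/12}$ for all large $C$.*

## 5. Breakdown of the Augmented Lagrangian Methods

For the other two methods, two steps suffice. Let $u,w\in R^2$ and $G=\operatorname{diag}(1,9)$, and let $q$ now be the scalar function $q(u)=\frac12u^TGu$. Consider

$$\text{minimize }\tfrac12|u|^2\quad\text{subject to }w_1-q(u)=0,\quad w_2=0. \tag{5.1}$$

**THEOREM 5.1.** *For problem (5.1) there is a constant $K$ with the following property. For every $C\ge1$, each of the methods of Theorem 3.3 breaks down at its second update from starting values of each of the following kinds:*

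(i) $|x_0-x_*|\le KC^{-3/4}$ *and* $W_0=\nabla_x^2L(x_*,\lambda_*)$;

(ii) $|x_0-x_*|\le KC^{-1/2}$ *and* $W_0=H+CA(x_0)A(x_0)^T$.

*Proof.* Scale as in Section 4, so that $C=1$ and $\nabla_x^2L(x_*,\lambda_*)=I$. Let $y$ denote $y_L$ or $y_S$, as appropriate, and let $e_4$ be the unit vector in the $w_2$ direction. For $t>0$ put

$$U=t(9,1),\qquad Q=q(U)=45t^2,\qquad a=GU=9t(1,1).$$

The limits in the next two paragraphs are uniform for $t$ in compact subsets of $(0,\infty)$.

In case (i), take $u_0=G^{-1}U/\rho$ and $w_0=(\rho,R)$, and let $\rho\to\infty$ and $R/\rho\to\infty$. The $u$-component $\sigma$ of the first step satisfies

$$(I+UU^T/\rho^2)\sigma=-u_0+(\rho-q(u_0))U/\rho.$$

Hence $x_1\to(U,0)$ and $\lambda_1\to0$. Both $s_0/R$ and $y/R$ tend to $-e_4$, so $W_1\to\Gamma(I,e_4,e_4)=I$.

In case (ii), take $u_0=U$ and $w_0=(Q,R)$, and let $R\to\infty$. Since $B_0=H$, we get $u_1=0$, $\lambda_1=0$ and $g(x_1)=(-Q,0)$. Again $s_0/R$ and $y/R$ tend to $-e_4$. Since $W_0e_4=e_4$, we obtain $W_1\to W_0$.

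Now take the second step from the limiting data. In both cases $g(x_1)=(-Q,0)$. The $u$-component $\sigma$ of the step and the first component $\lambda$ of its multiplier are

$$\text{(i)}\quad\sigma=-(I+aa^T)^{-1}(U+Qa),\quad \lambda=-a^T\sigma;\qquad\qquad\text{(ii)}\quad\sigma=\frac{Qa}{1+|a|^2},\quad \lambda=a^T\sigma.$$

With $p=q(\sigma)$, direct substitution gives

$$y_S^Ts=|\sigma|^2-2\lambda p+(Q-2p)^2,\qquad y_L^Ts=|\sigma|^2-2\lambda p-p(Q-2p)+Q^2.$$

For small $t$ both quantities are positive. The leading term is $|\sigma|^2$ in case (i) and $Q^2$ in case (ii).

As $t\to\infty$, we have $\sigma/t\to(-13/2,3/2)$ in case (i) and $\sigma/t\to(5/2,5/2)$ in case (ii). In both cases $\lambda/Q\to1$ and $p/Q\to25/36$. Hence

$$\frac{y_S^Ts}{Q^2}\to-\frac{25}{18}+\Big(\frac7{18}\Big)^2<0,\qquad \frac{y_L^Ts}{Q^2}\to\Big(1-\frac{25}{36}\Big)\Big(1-\frac{25}{18}\Big)<0.$$

Fix an interval of values of $t$ on which $y^Ts$ changes sign. The sign change persists for the actual second step once $\rho$ and $R/\rho$ in case (i), or $R$ in case (ii), exceed some constant $K_0$. By continuity, $y^Ts=0$ for some $t$ in the interval. At this $t$ both scales satisfy $v^Ts=0$, and the update is undefined.

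In case (i), choose $\rho=2K_0C^{1/4}$ and $R=2K_0\rho$. In case (ii), choose $R=2K_0$. The distance to the solution in the original variables is at most $|u_0|/\sqrt C+|w_0|/C$. This is $O(C^{-3/4})$ in case (i) and $O(C^{-1/2})$ in case (ii). $\square$

## 6. Summary and Concluding Remarks

We have found the worst-case order in $C$ of the neighborhoods in Theorems 7.2 and 7.3 of [15], for the BFGS and DFP updates. Multiplying the constraints by a number $\alpha$ has the same effect as multiplying $C$ by $\alpha^2$. The results therefore also measure the sensitivity of the methods to the scaling of the constraints.

Replacing $y_L$ by $y_S$ does not change the order of the worst-case radius. The proof of Lemma 2.3 shows why. The omitted term contains the factor $g=-A^Ts$, so in the norm (2.1) it is no larger in order than the errors that remain. What does change the order is the initial matrix. Evaluating its penalty part at $x_0$ rather than at $x_*$ raises the radius from $C^{-3/4}$ to $C^{-1/2}$.

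The robustness of the augmented scale methods anticipated in [15] is real, but limited. They benefit from an accurate initial Hessian of the Lagrangian, while the other two methods can fail at distance $O(C^{-1/2})$ even with the exact one. For a fixed tolerance $\delta$, however, their radius also has order $C^{-1/2}$. The existence of a limit update does not give a neighborhood independent of $C$.

These are worst-case statements about unit steps. The starting values in Theorem 4.3 form an open set, but they are finely tuned, and we do not claim that breakdown is typical. Determining the radius for random starting values is a separate question.

## Appendix A. Proof of Lemma 4.2

For a parameter $\pi$, define the quadratic forms $\varphi=\omega^Tq$ and $\psi=(P\omega)^Tq$. The definitions in Section 4 give

$$U=\frac{\omega^TN}{|\bar s|^2}\Big(ep-\frac{p^Tep}{|\bar s|^2}\,p\Big), \tag{A.1}$$

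$$X=\kappa\varphi\nabla\varphi,\qquad Y=\kappa\psi\nabla\psi,\qquad e'=\kappa(\nabla\psi\nabla\psi^T-\nabla\varphi\nabla\varphi^T), \tag{A.2}$$

where the forms and their gradients are evaluated at $U$.

Write $u=(\sqrt7\,\xi_1,\sqrt{10}\,\xi_2)$. Below, vectors in $u$-space, including gradients, are given by their $\xi$-coordinates. Thus $u^Tu'=7\xi_1\xi_1'+10\xi_2\xi_2'$. Let $k=\sqrt{12/31}$, and define

$$q=\big(a_1(\xi_1^2+2\xi_2^2),\ 2a_2\xi_1\xi_2\big),\qquad a_1=\sqrt{\frac{11k-2}3},\qquad a_2=\sqrt{\frac{k+3}2}.$$

This map vanishes only at $0$. With $R=\operatorname{diag}(1,-1)$ and $S\xi=(2\xi_2,\xi_1)$, it satisfies

$$q(R\xi)=Rq(\xi),\qquad q(S\xi)=2q(\xi).$$

Introduce the forms

$$\psi_0=2(\xi_1^2+2\xi_2^2)-6\xi_1\xi_2,\qquad \varphi_0=11(\xi_1^2+2\xi_2^2)+2\xi_1\xi_2,$$

and the vectors $U_0=(2,-1)$, $X_0=(3,-2)$, $Y_0=(1,-1)$. Their half-gradients are

$$\tfrac12\nabla\psi_0=\Big(\frac{2\xi_1-3\xi_2}7,\ \frac{4\xi_2-3\xi_1}{10}\Big),\qquad \tfrac12\nabla\varphi_0=\Big(\frac{11\xi_1+\xi_2}7,\ \frac{\xi_1+22\xi_2}{10}\Big).$$

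In particular,

$$\psi_0(U_0)=24,\qquad \varphi_0(U_0)=62,\qquad \nabla\psi_0(U_0)=2Y_0,\qquad \nabla\varphi_0(U_0)=2X_0. \tag{A.3}$$

*The parameter.* Take

$$p=RY_0=(1,1),\qquad e=12(RX_0)(RX_0)^T-31pp^T.$$

Since $p^Tp=17$ and $(RX_0)^Tp=41$, we have

$$ep=492\,(3,2)-527\,(1,1),\qquad p^Tep=11213.$$

The choice of $a_1,a_2$ gives $N^Tq=k\varphi_0-\psi_0$. Write $\psi_0=n^Tq$. Then $n^TN=\psi_0(p)=0$. For $\omega=\varrho(n+\mu N)$ with $\varrho>0$, it follows that

$$\psi=\varrho\psi_0,\qquad \varphi=\varrho\big(\psi_0+\mu(k\varphi_0-\psi_0)\big).$$

Set $\mu=1$, and choose $\varrho$ so that $|\bar s|^2=17+|\omega|^2=11213/621$. This is possible because $17\cdot621=10557<11213$. By (A.1), $U$ is a nonzero multiple of

$$492\,(3,2)-1148\,(1,1)=164\,U_0.$$

Since $62k^2=24$, (A.2) and (A.3) show that $(X,Y)$ is a nonzero multiple of $(X_0,Y_0)$. Now $Y_0-X_0=(-2,1)=SY_0$, so $F=0$. Moreover, $e'$ is a nonzero multiple of $Y_0Y_0^T-k^2X_0X_0^T$. Therefore

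$$e'=\alpha\,ReR,\qquad p'=\beta\,Rp\qquad\text{for some }\alpha,\beta\ne0. \tag{A.4}$$

Property (c) also holds at this parameter, since $J^T\omega=\nabla\varphi(U)$.

*Nonsingularity.* Keep $e$ and $p$ fixed. By (A.1), the direction of $U$ depends only on $|\omega|$. It has nonzero derivative with respect to $|\omega|$, because $ep$ and $p$ are independent. We can therefore use $(\mu,t)$ as local coordinates for $\omega$, where $U$ is parallel to $V=U_0+(t,0)$.

Put $\hat\varphi=\psi_0+\mu(k\varphi_0-\psi_0)$. Up to a common smooth nonzero factor, $X$ and $Y$ are

$$\hat X=\tfrac12\hat\varphi(V)\nabla\hat\varphi(V),\qquad \hat Y=\tfrac12\psi_0(V)\nabla\psi_0(V).$$

Thus $F$ is a smooth nonzero multiple of $q(\hat Y-\hat X)-q(S\hat Y)$. The derivative of $q$ at $(-2,1)$ is nonsingular. It suffices, then, to show that the two partial derivatives of $\Theta=\hat X-(I-S)\hat Y$ are independent at $(\mu,t)=(1,0)$.

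From (A.3),

$$\partial_\mu\Theta=k\big((124k-24)X_0-62Y_0\big).$$

Since $k$ is irrational, this vector is not parallel to any nonzero rational vector. On the other hand,

$$\partial_t\hat X=\tfrac{12}{31}\cdot42\,X_0+24\big(\tfrac{11}7,\tfrac1{10}\big),\qquad \partial_t\hat Y=14\,Y_0+24\big(\tfrac27,-\tfrac3{10}\big).$$

Thus $\partial_t\Theta$ is rational, and its first component is

$$\frac{1512}{31}+\frac{118}7-\frac{212}5\ne0.$$

This proves (b) at the chosen parameter.

*Normalization.* For nonzero real $a$ and $t$, replace $(e,p,\omega)$ by $(ae,tp,t\omega)$. This multiplies $U$ by $at^2$, $e'$ by $a^3t^4$, and $X$, $Y$, $p'$ by $a^4t^6$. Properties (b) and (c) are preserved. The numbers in (A.4) become $\alpha a^2t^4$ and $\beta a^4t^5$. Since $2\cdot5-4\cdot4\ne0$, we can choose $a,t>0$ so that both have absolute value $1$.

The reflection $R$ is orthogonal in both $u$-space and $w$-space, so all the constructions commute with it. Consider the finitely many parameters

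$$\big(\epsilon_1R^ieR^i,\ \ \epsilon_2R^ip,\ \ \epsilon_2R^i\omega\big),\qquad i\in\{0,1\},\quad \epsilon_1,\epsilon_2\in\{1,-1\}.$$

Each satisfies (b) and (c). By (A.4), the pair $(e',p')$ of each one consists of the first two entries of another. Iteration gives the required sequence. Finally, $e'$ is odd in $e$ and $p'$ is even in $e$, which proves the assertion about signs. $\square$
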